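# Beyond the Sum-Rate in Degraded Interference Networks

Claude

*Autonomous unpublished manuscript*

## The Worst-Case Loss of Successive Decoding

***Abstract:*** **Successive decoding of random codes is known to achieve the sum-rate capacity of every degraded interference network. We ask how much this scheme can lose when the messages are not valued equally. For finite alphabets, arbitrary message sets and arbitrary nonnegative weights, we bound the multiplicative loss by an explicit longest-path value that depends only on the weights and on the order of the receivers. When each message has a transmitter of its own, this value is the exact worst case over all finite alphabets. It remains the exact worst case for rate splitting with optimal decoding, and for any fixed multi-letter extension of that scheme. For the symmetric capacity of $K$-user degraded interference channels, the worst-case factor is the harmonic number $1+1/2+\dots+1/K$. Gaussian networks behave differently. For real scalar Gaussian degraded networks with any numbers of transmitters and receivers and any message sets, we determine the entire capacity region to within half a bit per message, and also to within a factor of two.**

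# Contents

I. Introduction
II. Degraded Networks and Their Random Codes
III. Discrete Degraded Networks: The Exact Loss
IV. Gaussian Degraded Networks: Approximate Capacity Region
Conclusion, Appendix, References

# I. INTRODUCTION

An interference network is degraded if its receivers can be ordered so that each sees a noisy version of what the previous one sees. Farsani [1] determined the sum-rate capacity of all such networks, whatever the numbers of transmitters and receivers and however the messages are distributed among them. The optimal scheme selects some of the messages, encodes them with random codebooks and decodes them successively. It tends to serve the strong receivers at the expense of the weak ones.

This raises a question. Suppose that the weak receivers must be served, because all messages need the same rate or because their messages carry larger weights. *How much of the optimality of successive decoding survives?*

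Some of it is known to be lost. The capacity region of the two-user degraded interference channel has been found for special classes [2]. However, Nair, Xia and Yazdanpanah [3] showed that the Han–Kobayashi region [4] can miss a weighted sum-rate capacity. Their channels become degraded when the noiseless receiver is also given the other input, and the gains they report are below two percent. Bandemer, El Gamal and Kim [5] characterized the rates of random superposition codes under optimal decoding in any network. To our knowledge, the size of the gap between these rates and the capacity region of degraded networks has not been determined.

Section II describes the model and the coding schemes. In Section III we answer the question for finite alphabets. Let $w_m$ be the weight of message $m$. Call $m_1,\dots,m_s$ a *chain* if along it the weights are positive and strictly increasing, while the weakest intended receiver moves strictly down the order. Define

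$$\Lambda(w)\triangleq\max_{\text{chains}}\left(1+\sum_{k=1}^{s-1}\left(1-\frac{w_{m_k}}{w_{m_{k+1}}}\right)\right).\tag{1}$$

We prove that successive decoding always achieves a fraction $1/\Lambda(w)$ of the weighted sum-rate capacity. Equal weights give $\Lambda=1$, which is the sum-rate theorem of [1]. When each message has a transmitter of its own, we show that the fraction cannot be improved for any $w$, even by the codes of [5] applied to any fixed number of letters. For two users with weights $(1,\lambda)$, where $\lambda\ge1$ belongs to the weaker user, the worst-case ratio is therefore $2-1/\lambda$. For the symmetric capacity of $K$ users we show that it is the $K$th harmonic number. The extremal channels combine two-source extractors [6] with repetition of input symbols. That repetition can help in an interference channel was observed in [3].

In Section IV we turn to scalar Gaussian networks. The sum-rate capacity of the degraded ones is treated in [1], [7], [8]. The capacity region of the two-user interference channel is known to within half a bit per real dimension [9]. For many-to-one and one-to-many channels it is known to within gaps that grow with the number of users [10]. We approximate the capacity region of every scalar Gaussian degraded network to within half a bit and to within a factor of two. Neither constant depends on the size of the network or on the message sets.

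# II. DEGRADED NETWORKS AND THEIR RANDOM CODES

## II.A) The Network Model

There is a set $\mathbb M$ of $N$ independent uniform messages. Message $m$ is known to a nonempty set $\Delta_m$ of transmitters and is demanded by a nonempty set $\nabla_m\subseteq\{1,\dots,K\}$ of receivers. The channel is memoryless, with inputs $X_i$ and outputs $Y_j$. It is *degraded* if

$$(X_i)_i\to Y_1\to Y_2\to\dots\to Y_K$$

is a Markov chain. Only the marginal channels matter, so stochastic degradedness is covered too. The *level* of a message is $\ell(m)\triangleq\max\nabla_m$. In the *$K$-user interference channel*, $\Delta_k=\nabla_k=\{k\}$ for $k=1,\dots,K$.

Let $\mathcal C$ be the capacity region under vanishing average error probability. For a rate tuple $R$ write $R(\Omega)=\sum_{m\in\Omega}R_m$. For a rate region $\mathcal R$ and a nonzero vector $w\ge0$ write $\mathcal R(w)=\max_{r\in\mathcal R}w\cdot r$. Alphabets are finite until Section IV, and $\log$ is to base 2. We often use the fact that

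$$I(U;Y|C)\le I(U;Y|C,W)\quad\text{if $U$ and $W$ are independent given $C$.}\tag{2}$$

## II.B) Inner and Outer Bounds

***Definition 1: Successive Decoding Region***

*Let $\prec$ be a linear order on $\mathbb M$ along which the levels are nondecreasing. Let $Q$ and $U_m$, $m\in\mathbb M$, be independent, and let $X_i$ be a function of $Q$ and $(U_m: i\in\Delta_m)$. The region $\mathcal S$ is the closed convex hull, over all such choices, of the tuples $r\ge0$ with*

$$r_m\le I\big(U_m;Y_{\ell(m)}\,\big|\,(U_{m'})_{m'\succ m},Q\big),\qquad m\in\mathbb M.$$

This is the scheme of [1, Sec. IV.A.5]. Receiver $j$ decodes the messages of level at least $j$ one at a time, starting from the last in the order $\prec$.

***Definition 2: Random Coding Region***

*Split each message into finitely many parts. Give part $a$ a rate $r_a\ge0$ and a variable $U_a$, these variables being independent given $Q$. Let $X_i$ be a function of $Q$ and the variables of the parts known to transmitter $i$. A set $D$ of parts is **decodable** at receiver $j$ if*

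$$r(\mathcal A)\le I(U_{\mathcal A};Y_j|U_{D\setminus\mathcal A},Q)\quad\text{for all }\mathcal A\subseteq D.\tag{3}$$

*Require that each receiver $j$ have a decodable set $D_j$ containing all parts of the messages it demands. The region $\mathcal H_1$ is the closed convex hull of the resulting message rates. The region $\mathcal H_n$ is obtained by applying this definition to $n$ uses of the channel and dividing the rates by $n$.*

For the two-user interference channel, $\mathcal H_1$ is the Han–Kobayashi region. By [5], maximum likelihood decoding of these ensembles achieves no further rates. We have

$$\mathcal S\subseteq\mathcal H_1\subseteq\mathcal H_n\subseteq\mathcal C.$$

The first inclusion follows from degradedness, (2) and the chain rule, with $D_j=\{m:\ell(m)\ge j\}$.

Take an order and variables as in Definition 1. For $\Omega\subseteq\mathbb M$ put $r^\Omega_m=0$ if $m\notin\Omega$, and otherwise

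$$r^\Omega_m\triangleq I\big(U_m;Y_{\ell(m)}\,\big|\,(U_{m'}: m'\succ m\text{ or }m'\notin\Omega),Q\big).$$

Absorbing the variables outside $\Omega$ into $Q$ shows that $r^\Omega\in\mathcal S$. By (2), for $m\in\Omega\cap\Theta$,

$$r_m^\Theta\le r_m^\Omega\quad\text{if every $m'\prec m$ that lies in $\Omega$ also lies in $\Theta$.}\tag{4}$$

The next lemma is the degraded case of the outer bound [1, Th. 6]. What matters for us is that one choice of variables serves all subsets.

***Lemma 1)*** *Let $R\in\mathcal C$ and $\delta>0$, and fix an order as in Definition 1. The variables can be chosen so that*

$$R(\Omega)\le\sum_{m\in\Omega}r^\Omega_m+\delta\quad\text{for every }\Omega\subseteq\mathbb M.$$

*Proof of Lemma 1)* See the Appendix. ■

# III. DISCRETE DEGRADED NETWORKS: THE EXACT LOSS

## III.A) A Guarantee for All Networks

We first choose the messages to be sent. Form a directed graph on the messages of positive weight. Draw an edge $m'\to m$ of length $1-w_{m'}/w_m$ whenever $\ell(m')<\ell(m)$ and $w_{m'}<w_m$. The paths of this graph are the chains in (1).

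Let the *height* $\varphi_m$ be one plus the length of the longest path ending at $m$, and put $\varphi_m=0$ if $w_m=0$. Then $\Lambda(w)=\max_m\varphi_m$. The candidate sets for transmission are

$$\Omega_u\triangleq\{m:\varphi_m>u\},\qquad 0\le u<\Lambda(w).$$

There are at most $N$ of them, and they do not depend on the channel. Slicing by height is the idea of Mirsky's theorem [11].

***Theorem 1)*** *For every degraded network with finite alphabets, every message set and every nonzero $w\ge0$,*

$$\mathcal C(w)\le\Lambda(w)\,\mathcal S(w).$$

*Proof of Theorem 1)* Order the messages by nondecreasing level, and within a level by nonincreasing weight. Fix $R\in\mathcal C$ and $\delta>0$, and take the variables of Lemma 1. With $\Theta_\tau=\{m:w_m>\tau\}$ we have

$$w\cdot R=\int_0^{\max w}R(\Theta_\tau)\,d\tau\le\sum_m\int_0^{w_m}r_m^{\Theta_\tau}\,d\tau+\delta\max w.\tag{5}$$

Fix $m$ and $0\le\tau<w_m$, and put $u=\varphi_m-1+\tau/w_m$. Then $0\le u<\varphi_m$, so $m\in\Omega_u$.

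Consider $m'\prec m$ with $m'\notin\Theta_\tau$. If $w_{m'}=0$, then $m'\notin\Omega_u$. Otherwise $0<w_{m'}\le\tau<w_m$, and the choice of order forces $\ell(m')<\ell(m)$. Hence $m'\to m$ is an edge, and

$$\varphi_{m'}\le\varphi_m-1+w_{m'}/w_m\le u.$$

Again $m'\notin\Omega_u$. Thus (4) gives $r_m^{\Theta_\tau}\le r_m^{\Omega_u}$. Changing the variable from $\tau$ to $u$,

$$\int_0^{w_m}r_m^{\Theta_\tau}\,d\tau\le w_m\int_{\varphi_m-1}^{\varphi_m}r_m^{\Omega_u}\,du\le w_m\int_0^{\Lambda(w)}r_m^{\Omega_u}\,du.$$

The sum in (5) is therefore at most $\int_0^{\Lambda(w)}w\cdot r^{\Omega_u}\,du\le\Lambda(w)\mathcal S(w)$. Let $\delta\to0$. ■

***Remark 1:*** A chain has at most $K$ members, and $1-x\le\ln(1/x)$. Hence $\Lambda(w)\le\min\{K,\,1+\ln\beta\}$, where $\beta$ is the ratio of the largest weight to the smallest positive weight.

***Example 1;*** Consider a four-user interference channel. The weights $(8,4,2,1)$ give $\Lambda=1$, and the weights $(1,2,4,8)$ give $\Lambda=5/2$. The weights $(4,8,1,2)$ have heights $(1,\tfrac32,1,\tfrac32)$. In this last case, two thirds of the weighted sum-rate capacity is achieved either by serving all users or by serving users 2 and 4 only.

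## III.B) Channels That Approach the Bound

Given positive numbers $R_1,\dots,R_K$, write $R_{\ge k}=R_k+\dots+R_K$. We build a channel on which these rates are achievable together. Random coding on it does essentially no better than time division in which user $k$, when active, has rate $R_{\ge k}$.

***Theorem 2)*** *Let $R_1,\dots,R_K>0$, $n_0\ge1$ and $\varepsilon>0$. There is a degraded $K$-user interference channel with finite alphabets such that $R\in\mathcal C$, while every $r\in\mathcal H_n$ with $n\le n_0$ satisfies*

$$\sum_{k=1}^K\frac{r_k}{R_{\ge k}}\le1+\varepsilon.$$

***The channel.*** Choose integers $L,\alpha,\kappa\ge2$, and put $A=\alpha^2$ and $J=KL$. The inputs consist of components $V_1,\dots,V_J$. Component $l$ belongs to user $o(l)=\lceil l/L\rceil$, and $b_k=(k-1)L+1$ is the first component of user $k$. Thus $X_k=(V_{b_k},\dots,V_{kL})$. Component $l$ is a string of $d_l$ bits, where

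$$d_l=\kappa A^{J+1-l},\qquad p_l=\frac{R_{o(l)}}{L\,d_l},\qquad p=\sum_lp_l.$$

Since $p\to0$ as $\kappa\to\infty$, we may assume $p\le1$. Each component is masked by a function of the earlier ones:

$$Z_l=V_l\oplus f_l(V_1,\dots,V_{l-1}),\qquad f_1=0.$$

At each use the channel draws an independent selector $G$, equal to $l$ with probability $p_l$ and to $0$ otherwise. The outputs are

$$Y_k=\begin{cases}(G,Z_G),&G\ge b_k,\\ \text{erasure},&\text{otherwise.}\end{cases}\tag{6}$$

Each $Y_{k+1}$ is a function of $Y_k$, so the channel is degraded.

Earlier components are longer and are observed more rarely. They can therefore be held constant for a long time at little cost. This keeps the later masks constant long enough to be learned.

***Lemma 2)*** *For any masks $f_l$, the rates $\big(R_k-R_k^2/(2\alpha)-1/\alpha\big)^+$, $k=1,\dots,K$, lie in the capacity region of (6).*

*Proof of Lemma 2)* Put $T_l=\kappa L\alpha A^{J-l}$, so that

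$$p_lT_l=R_{o(l)}/\alpha,\qquad d_l/T_{l-1}=1/(L\alpha).$$

Take a block of $T_1$ uses. For each $l$, divide it into intervals of length $T_l$, and let $V_l$ be constant on each interval. All these values are independent and uniform. For $l\ge2$ the mask of component $l$ is then constant on intervals of length $T_{l-1}$. So the list $F$ of all mask values of user $k$ in the block has $H(F)\le T_1/\alpha$.

The pair $(Y_k^{T_1},F)$ determines the times at which each component of user $k$ is selected. It also determines the value of that component on each interval containing such a time. The selectors are independent of the inputs, and $1-(1-x)^T\ge xT(1-xT/2)$. Hence

$$\frac{I(X_k^{T_1};Y_k^{T_1})}{T_1}\ge\sum_{l:\,o(l)=k}\frac{d_l}{T_l}\Big(1-(1-p_l)^{T_l}\Big)-\frac{H(F)}{T_1}\ge R_k\Big(1-\frac{R_k}{2\alpha}\Big)-\frac1\alpha.$$

Code over independent blocks and treat interference as noise. ■

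We now choose the masks. They should make a component nearly uniform, even given the inputs of users $j,\dots,K$, whenever two conditions hold: the inputs of the users before $j$ are uncertain, and the preceding components of users $j,\dots,K$ are random. This is a two-source extractor property in the sense of [6]. For $j\ge2$ put $\tau_j=2d_{b_j}$.

***Lemma 3)*** *Fix $K,L,\alpha$. For all large $\kappa$ there are masks with the following property. Let $2\le j\le K$ and $l>b_j$. Write the arguments of $f_l$ as $x=(v_1,\dots,v_{b_j-1})$ and $y=(v_{b_j},\dots,v_{l-1})$. Let $\mu(x)\le2^{-\tau_j}$ and $\mu'(y)\le2^{-\kappa}$ be nonnegative, each with total mass at most one. Then for all sets $\mathcal T_y\subseteq\{0,1\}^{d_l}$ of size at most $2^{d_l}/A$,*

$$\sum_{x,y}\mu(x)\mu'(y)\,\mathbf 1\{f_l(x,y)\in\mathcal T_y\}\le2/A.\tag{7}$$

*Proof of Lemma 3)* See the Appendix. ■

***Lemma 4)*** *In a degraded network, the sets in Definition 2 can be taken to satisfy $D_1\supseteq\dots\supseteq D_K$.*

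*Proof of Lemma 4)* By data processing, a set decodable at one receiver is decodable at every stronger receiver. It remains to show that if $D$ and $D'$ are decodable at receiver $j$, then so is their union, since $D_j$ can then be replaced by $D_j\cup\dots\cup D_K$.

For $\mathcal A\subseteq D\cup D'$ put $\mathcal O=(D\cup D')\setminus\mathcal A$. Apply (3) to $\mathcal A\cap D\subseteq D$ and to $\mathcal A\setminus D\subseteq D'$, and then use (2):

$$r(\mathcal A)\le I(U_{\mathcal A\cap D};Y_j|U_{\mathcal O},Q)+I(U_{\mathcal A\setminus D};Y_j|U_{\mathcal O},U_{\mathcal A\cap D},Q)=I(U_{\mathcal A};Y_j|U_{\mathcal O},Q).\quad■$$

Let $\mathcal P_j$ be the set of parts of users $j,\dots,K$. For nested sets we have $\mathcal P_j\subseteq D_j$. Put $D_{K+1}=\emptyset$, and let $B_j=U_{D_j\setminus\mathcal P_j}$ be what receiver $j$ decodes from the stronger users.

***Lemma 5)*** *Take the masks of Lemma 3, with $\kappa\ge\log A+1+3\log(K(J+1))$. Let the $U_a$ be independent, let each $X_k$ be a function of the variables of user $k$, and let the sets $D_j\supseteq\mathcal P_j$ be nested. There is a probability vector $(\pi_1,\dots,\pi_K)$ such that, for every $j$,*

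$$\sum_{l\ge b_j}p_l\,I\big(U_{\mathcal P_j};Z_l\,\big|\,B_j,U_{\mathcal P_j\cap D_{o(l)+1}}\big)\le\sum_{k\ge j}\pi_kR_{\ge k}+R_{\ge1}\Big(\frac1L+\frac6A\Big).$$

*Proof of Lemma 5)* See the Appendix. ■

*Proof of Theorem 2)* Take the masks of Lemma 3. Consider a scheme of Definition 2 for $n\le n_0$ uses, with nested sets and with rates $r_k$ per use. Fix $j$. For $k\ge j$ apply (3) at receiver $k$ to $\mathcal P_j\cap(D_k\setminus D_{k+1})$. These sets partition $\mathcal P_j$. Since $D_k\setminus\mathcal P_j\subseteq D_j\setminus\mathcal P_j$, (2) gives

$$n\,r_{\ge j}\le\sum_{k=j}^KI\big(U_{\mathcal P_j\cap D_k};Y_k^n\,\big|\,B_j,U_{\mathcal P_j\cap D_{k+1}},Q\big).\tag{8}$$

Condition on the $n$ selectors, which by (2) does not decrease any term. The event that the only nonzero selector is $G_t=l$ has probability at most $p_l$. When two or more selectors are nonzero, bound the information by the number of selected bits. This contributes at most $\sum_{t,l}p_ld_l(n-1)p\le n^2pR_{\ge1}$. Thus the $k$th term of (8) is at most

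$$\sum_{t=1}^n\sum_{l\ge b_k}p_l\,I\big(U_{\mathcal P_j\cap D_k};Z_{l,t}\,\big|\,B_j,U_{\mathcal P_j\cap D_{k+1}},Q\big)+n^2pR_{\ge1}.$$

For fixed $t$ and $l$, the sum over $k=j,\dots,o(l)$ collapses by the chain rule to the mutual information in Lemma 5, conditioned on $Q$. Apply that lemma for each $t$ and each value of $Q$, and average the probability vectors. This gives one vector $\pi$ such that, for every $j$,

$$r_{\ge j}\le\sum_{k\ge j}\pi_kR_{\ge k}+\eta,\qquad\eta=R_{\ge1}\Big(\frac1L+\frac6A+Kn_0p\Big).$$

Put $c_0=0$ and $c_k=1/R_{\ge k}$. This sequence increases, so

$$\sum_kc_kr_k=\sum_j(c_j-c_{j-1})\,r_{\ge j}\le\sum_k\pi_kc_kR_{\ge k}+\eta c_K=1+\eta/R_K.$$

The bound extends to the closed convex hull $\mathcal H_n$.

Finally, assume $\varepsilon\le1$ and carry out the construction for $(1+\varepsilon/3)R$ in place of $R$. For large $\alpha$, Lemma 2 gives $R\in\mathcal C$. Taking $L$ and $\alpha$ large, and then $\kappa$ large, makes the last error term at most $\varepsilon/3$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the theorem follows. ■

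## III.C) The Worst-Case Ratios

***Theorem 3) The Worst-Case Loss of Successive Decoding;***

*Fix the sets $\Delta_m,\nabla_m$ so that each message is known to some transmitter that knows no other message. Fix a nonzero $w\ge0$ and $n\ge1$. Then*

$$\sup\frac{\mathcal C(w)}{\mathcal S(w)}=\sup\frac{\mathcal C(w)}{\mathcal H_n(w)}=\Lambda(w),$$

*where the suprema are over all degraded channels with finite alphabets and $\mathcal C(w)>0$.*

*Proof of Theorem 3)* Theorem 1 and $\mathcal S\subseteq\mathcal H_n$ give the upper bounds. For the lower bounds, let the chain $m_1,\dots,m_s$ attain (1). Define positive $R_1,\dots,R_s$ by $R_{\ge k}=1/w_{m_k}$, so that $\sum_kw_{m_k}R_k=\Lambda(w)$. Take the $s$-user channel of Theorem 2 with $n_0=n$.

Connect its $k$th input to a transmitter that knows only $m_k$, and disconnect all other transmitters. Give receiver $j$ the output with the least index $k$ such that $\ell(m_k)\ge j$, or a constant if there is no such index. This network is degraded. Every receiver that demands $m_k$ can compute the $k$th output, so $\mathcal C(w)\ge\Lambda(w)$.

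Messages outside the chain have no effect on the outputs. They have rate zero, and their variables can be deleted from (3). Theorem 2 therefore gives $\mathcal H_n(w)\le1+\varepsilon$. Let $\varepsilon\to0$. ■

***Corollary 1)*** *Let $H_N=1+\frac12+\dots+\frac1N$. Every degraded network with finite alphabets, $N$ messages and $K$ receivers has the following properties.*

1. *If $(\rho,\dots,\rho)\in\mathcal C$, then $(\rho,\dots,\rho)/H_N\in\mathcal S$.*
2. *If $R\in\mathcal C$, then $R/K\in\mathcal S$.*

*For $K$-user degraded interference channels, where $N=K$, neither constant can be reduced, even if $\mathcal S$ is replaced by $\mathcal H_n$ for a fixed $n$.*

*Proof of Corollary 1)* The region $\mathcal S$ is compact, convex and closed under lowering rates. Hence $r\ge0$ lies in $\mathcal S$ if $w\cdot r\le\mathcal S(w)$ for all $w\ge0$. Part 2 follows from Theorem 1 and Remark 1.

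For Part 1, let $w_{(k)}$ be the $k$th largest weight. Lemma 1, applied to the $k$ heaviest messages, gives $\mathcal S(w)\ge w_{(k)}k\rho$. Divide by $k$ and sum to get $\rho\sum_mw_m\le H_N\mathcal S(w)$.

Theorem 2 with $R=(1,\dots,1)$ limits the symmetric rate in $\mathcal H_n$ to $(1+\varepsilon)/H_K$, so the first constant is optimal. For the second, apply Theorem 3 with $w_k=\beta^k$. Then $\Lambda(w)=K-(K-1)/\beta$, which tends to $K$ as $\beta\to\infty$. ■

***Remarks 2:***

1. For the message sets of Theorem 3, successive decoding is optimal on every degraded channel exactly when no chain has two members.
2. The extremal channels have large alphabets, which depend on $n$ and $\varepsilon$. We make no sharpness claim for fixed alphabets.
3. Some assumption on the transmitters is needed in Theorem 3. With one transmitter the network is a degraded broadcast channel, and superposition coding is optimal for all weights.

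# IV. GAUSSIAN DEGRADED NETWORKS: APPROXIMATE CAPACITY REGION

A real scalar Gaussian network whose gain matrix has rank one is degraded [1, Lemma 1]. After discarding disconnected nodes and rescaling, it takes the form

$$Y_j=S+\sqrt{\nu_j}\,Z_j,\qquad S=\sum_iX_i,\qquad 0<\nu_1\le\dots\le\nu_K.\tag{9}$$

Here the $Z_j$ are standard Gaussian, and transmitter $i$ has average power at most $P_i>0$. The message sets are arbitrary. Let $\theta_m=\nu_{\ell(m)}$ be the largest noise variance that message $m$ must overcome.

***Theorem 4)*** *Let $R$ lie in the capacity region of (9). Then both tuples*

$$\big(R_m/2\big)_{m\in\mathbb M}\qquad\text{and}\qquad\big((R_m-\tfrac12)^+\big)_{m\in\mathbb M}$$

*lie in the closure of the region achieved by Gaussian superposition coding with rate splitting, successive decoding, and time sharing with power control.*

## IV.A) An Outer Bound

List a set $\Omega$ as $m_1,\dots,m_s$ with nondecreasing $\theta$, and define

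$$g(\Omega)\triangleq\sum_{k=1}^s\theta_{m_k}\big(4^{R_{m_k}}-1\big)\,4^{R_{m_{k+1}}+\dots+R_{m_s}}.\tag{10}$$

This is the power that a single broadcast transmitter would need for these messages [12]. Comparison with a broadcast channel goes back to Sato [13]. We make the comparison for a whole sequence of subsets at once.

Give the power of transmitter $i$ a price $\lambda_i>0$, and put

$$c_m\triangleq\Big(\sum_{i\in\Delta_m}1/\lambda_i\Big)^{-1}.$$

If each $i\in\Delta_m$ sends $c_m/\lambda_i$ times a common codeword, the contributions add up to that codeword. The total price is then $c_m$ per unit of received power. Number the messages so that $c_1\ge\dots\ge c_N$, and put $c_{N+1}=0$.

***Lemma 6)*** *Every $R\in\mathcal C$ satisfies, for all positive prices,*

$$\sum_{k=1}^N(c_k-c_{k+1})\,g(\{1,\dots,k\})\le\sum_i\lambda_iP_i.$$

*Proof of Lemma 6)* See the Appendix. ■

## IV.B) The Coding Scheme

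We stack codewords along an axis of received power, a picture familiar from multiple access channels [14]. Define the *width* of a set $E\subset(0,\infty)$ as $\int_Edx/(2x\ln2)$, so that $[u,u')$ has width $\frac12\log(u'/u)$. Write $|E|$ for ordinary length.

*Proof of Theorem 4)* Discard messages of rate zero, and first fix positive prices.

*Allocation.* The most expensive message chooses first. For $k=1,\dots,N$ in turn, let

$$E_k=[\theta_k,y_k)\setminus(E_1\cup\dots\cup E_{k-1}),$$

where $y_k$ is the least number for which $E_k$ has width $R_k$. Each $E_k$ is a finite union of intervals. We claim that

$$|E_1|+\dots+|E_k|\le g(\{1,\dots,k\}).\tag{11}$$

We have $E_1\cup\dots\cup E_k=\bigcup_{m\le k}[\theta_m,y_m)$. So a connected component $[u,u')$ of this set is the disjoint union of the $E_m$ over some $\Omega'\subseteq\{1,\dots,k\}$, and $\theta_m\ge u$ on $\Omega'$. Its width is $R(\Omega')$, so its length is $u(4^{R(\Omega')}-1)$.

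Consider the terms of $g(\{1,\dots,k\})$ that belong to $\Omega'$. Replace each $\theta_m$ by $u$, and drop from the exponents the rates outside $\Omega'$. This does not increase the terms, and their sum now telescopes to the length of the component. Summing over the components proves (11).

Summation by parts, (11) and Lemma 6 give

$$\sum_kc_k|E_k|\le\sum_i\lambda_iP_i.\tag{12}$$

Each interval $[u,u')$ of $E_k$ becomes a *layer*. It carries a part of message $k$ on an independent Gaussian codebook of received power $u'-u$, sent jointly by $\Delta_k$ as above. By (12), the vector $P'$ of powers used satisfies $\lambda\cdot P'\le\lambda\cdot P$.

*The factor two.* Receiver $j$ decodes, from the top down, all layers $[u,u')$ with $u\ge\nu_j$. These include all layers of the messages it demands. When it decodes $[u,u')$, the remaining interference and the noise each have power at most $u$. The layer therefore supports the rate

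$$\frac12\log\Big(1+\frac{u'-u}{2u}\Big)\ge\frac14\log\frac{u'}{u},$$

and the right side is half its width. Message $k$ obtains $R_k/2$.

*The half bit.* For the second tuple, switch off the lowest portion of each $E_k$ of width $\min\{R_k,\frac12\}$, and form the layers from what remains. A subset of $[\theta_k,\infty)$ of width $\frac12$ has length at least $\theta_k$.

Receiver $j$ decodes from the top down until it has obtained the lowest remaining layer of its own messages. Suppose that layer belongs to message $k$. Then below every layer $[u,u')$ that it decodes lies a switched-off set of length at least $\theta_k\ge\nu_j$. Interference and noise together have power at most $u$, so the layer supports its full width. Message $k$ obtains $(R_k-\frac12)^+$.

*The individual power constraints.* Fix either of the two target tuples. Let $\mathcal K$ be the set of power budgets under which time sharing of such schemes approaches it. This set is convex and closed under increasing the budgets. We have shown that for all positive prices some $P'\in\mathcal K$ has $\lambda\cdot P'\le\lambda\cdot P$.

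Suppose that $(1+\delta)P\notin\mathcal K$ for some $\delta>0$. A separating hyperplane gives a nonzero $\lambda\ge0$ with $\lambda\cdot P'\ge(1+\delta)\lambda\cdot P$ for all $P'\in\mathcal K$. Here $\lambda\cdot P>0$, so adding a small positive constant to every price gives a contradiction. Hence $(1+\delta)P\in\mathcal K$. Remain silent for a fraction $\delta/(1+\delta)$ of the time, and let $\delta\to0$. ■

***Remark 3:*** The proof uses $R\in\mathcal C$ only through Lemma 6. So the explicit inequalities of that lemma describe the capacity region to within half a bit per message and to within a factor of two. We do not claim that these constants are optimal.

# CONCLUSION

For degraded networks with finite alphabets, the sum-rate optimality of successive decoding is the case $\Lambda=1$ of a bound that holds for all weights. When each message has a transmitter of its own, the bound is the exact worst case, and rate splitting with optimal decoding over a fixed number of letters does not improve it. For equal rates among $K$ users, the worst-case loss is the harmonic number $H_K$. This growth does not occur in scalar Gaussian degraded networks, where layered Gaussian codes come within half a bit and within a factor of two of the whole capacity region. The exact worst case for message sets in which some messages have no transmitter of their own remains open in general.

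# APPENDIX

➢ ***Proof of Lemma 1***

By approximation we may assume that $R$ is achievable. Take a sequence of length-$n$ codes with vanishing error probability, and fix $\Omega$. Let $W_j$ consist of the messages outside $\Omega$ together with the messages of level at least $j$, for $j=1,\dots,K+1$. Receiver $j$ decodes all messages of level $j$. By Fano's inequality and (2),

$$nR(\Omega)-o(n)\le\sum_{j=1}^KI(W_j;Y_j^n|W_{j+1}).\tag{A1}$$

Put $\Gamma_j(W)=\sum_tH(Y_{j,t}|W)-H(Y_j^n|W)$. This is the conditional divergence between the law of $Y_j^n$ and the product of its marginals. It is nonnegative, and for a set $W$ of messages, data processing gives $\Gamma_{j+1}(W)\le\Gamma_j(W)$. Also $\Gamma_1(W_1)=0$, because $W_1$ determines all inputs.

The right side of (A1) equals

$$\sum_{j,t}I(W_j;Y_{j,t}|W_{j+1})+\Gamma_1(W_1)+\sum_{j<K}\big(\Gamma_{j+1}(W_{j+1})-\Gamma_j(W_{j+1})\big)-\Gamma_K(W_{K+1}),$$

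and so it is at most the first sum. Let $U_m$ be message $m$, and let $Q$ be a uniform time index. These choices do not depend on $\Omega$. By the chain rule within each level, the first sum equals $n\sum_{m\in\Omega}r_m^\Omega$. Take $n$ large. ■

➢ ***Proof of Lemma 3***

Choose all values of $f_2,\dots,f_J$ independently and uniformly, and fix $j$ and $l$. There are at least $2^{\tau_j}$ values of $x$ and at least $2^\kappa$ values of $y$. The left side of (7) is linear in each of $\mu$ and $\mu'$, with nonnegative coefficients. It therefore suffices to treat $\mu$ uniform on $2^{\tau_j}$ points and $\mu'$ uniform on $2^\kappa$ points.

For fixed supports and sets $\mathcal T_y$, the left side is an average of $2^{\tau_j+\kappa}$ independent indicators with means at most $1/A$. By Hoeffding's inequality it exceeds $2/A$ with probability at most $\exp(-2\cdot2^{\tau_j+\kappa}/A^2)$.

Let $d=\sum_ld_l=O(\kappa)$. The logarithm of the number of choices of supports, and of sets $\mathcal T_y$ for $y$ in the support, is at most

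$$d\,2^{\tau_j}+(d+2^{d_l})\,2^\kappa.$$

Since $\tau_j\ge2d_l\ge2\kappa$, this is $o(2^{\tau_j+\kappa})$ as $\kappa\to\infty$. A union bound over these choices and over the at most $KJ$ pairs $(j,l)$ completes the proof. ■

➢ ***Proof of Lemma 5***

Write $X_{<k}=(X_1,\dots,X_{k-1})$. Let $\mathcal E_1$ be the empty event, and for $k\ge2$ define

$$\mathcal E_k=\big\{P_{X_{<k}|B_k}(X_{<k}|B_k)\le2^{-\tau_k}\big\}.$$

On this event, receiver $k$ remains very uncertain about the stronger users. Let $\zeta$ be the largest $k\le K$ for which $\mathcal E_k$ fails, and let $\pi$ be the law of $\zeta$. It does not depend on $j$.

Fix $j$. Let $\gamma$ be the least $l\ge b_j$ for which the observed value of $(V_{b_j},\dots,V_l)$ has probability at most $2^{-\kappa}$. Put $\gamma=\infty$ if there is no such $l$.

Fix $l\ge b_j$, and write $s=o(l)$, $U=U_{\mathcal P_j}$ and $C=(B_j,U_{\mathcal P_j\cap D_{s+1}})$. Note that $U$ determines $\gamma$ and is independent of $(X_{<j},B_j)$. We shall prove

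$$I(U;Z_l|C)\le d_l\Big(\Pr(j\le\zeta\le s)+\Pr(\gamma=l)+\frac6A\Big).\tag{A2}$$

The pair $T=(\zeta,\gamma)$ takes at most $2^{t_0}$ values, where $t_0=\log(K(J+1))$. Hence

$$I(U;Z_l|C)\le t_0+\sum_t\Pr(T=t)\,I_t,\qquad I_t=I(U;Z_l|C,T=t).\tag{A3}$$

We divide the values $t$ into four cases.

*Case 1) $\zeta>s$.* Since $D_\zeta\subseteq D_{s+1}\subseteq D_j$, the variable $C$ determines $B_\zeta$. As $\mathcal E_\zeta$ fails, $X_{<\zeta}$ lies in a set of at most $2^{\tau_\zeta}$ values determined by $B_\zeta$. Also $Z_l$ is a function of $X_{<\zeta}$, and $b_\zeta>l$. Thus $I_t\le\tau_\zeta\le2d_l/A$.

*Case 2) $j\le\zeta\le s$, or else $\zeta<j$ and $\gamma=l$.* Use $I_t\le d_l$. This gives the first two terms of (A2).

*Case 3) $\zeta<j$ and $\gamma>l$.* Here $(V_{b_j},\dots,V_l)$ lies in a fixed set of at most $2^\kappa$ values, and together with $X_{<j}$ it determines $Z_l$. So $I_t\le\kappa+I(U;X_{<j}|C,T=t)$. Moreover,

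$$I(U;X_{<j}|C,T)\le I(U;X_{<j}|C)+t_0=t_0.$$

This case contributes at most $\kappa+t_0$ to (A3).

*Case 4) $\zeta<j$ and $\gamma<l$.* These events are contained in $\mathcal F=\mathcal E_j\cap\{\gamma<l\}$, and $I_t\le d_l-H(Z_l|B_j,U,T=t)$. Entropy deficits of this kind are nonnegative on the rest of $\mathcal F$ too. So the contribution is at most

$$\Pr(\mathcal F)\big(d_l-H(Z_l|B_j,U,T,\mathcal F)\big)\le\Pr(\mathcal F)\big(d_l-H(Z_l|B_j,U,\mathcal F)\big)+t_0.\tag{A4}$$

For a value $b$ of $B_j$, let $\mu_b$ be the restriction of $P_{X_{<j}|B_j}(\cdot|b)$ to its atoms of mass at most $2^{-\tau_j}$, and let $|\mu_b|$ be its total mass. Let $\mu'$ be the restriction of the law of $(V_{b_j},\dots,V_{l-1})$ to its atoms of mass at most $2^{-\kappa}$. These atoms make up the event $\{\gamma<l\}$. Put $q_{b,y}(z)=\mu_b\{x:f_l(x,y)=z\}$.

Given $U$, the variable $Z_l$ is a fixed translate of $f_l(X_{<j},y)$. By independence, the first term on the right of (A4) equals

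$$\sum_{b:\,|\mu_b|>0}\Pr(B_j=b)\sum_y\mu'(y)\sum_zq_{b,y}(z)\log\frac{2^{d_l}q_{b,y}(z)}{|\mu_b|}.$$

For fixed $b$ let $\mathcal T_y=\{z:q_{b,y}(z)\ge A2^{-d_l}\}$, which has at most $2^{d_l}/A$ elements. The logarithm is at most $d_l$ on $\mathcal T_y$ and at most $\log(A/|\mu_b|)$ elsewhere. Hence the sum over $z$ is at most $d_l\,q_{b,y}(\mathcal T_y)+\log A+1$. By (7), Case 4 contributes at most $2d_l/A+\log A+1+t_0$.

Apart from Case 2, the right side of (A3) is therefore at most

$$4d_l/A+\kappa+\log A+1+3t_0\le4d_l/A+2\kappa\le6d_l/A,$$

because $d_l\ge\kappa A$. This proves (A2).

Multiply (A2) by $p_l$ and sum over $l\ge b_j$, using $p_ld_l=R_{o(l)}/L$. The first terms give

$$\sum_{s\ge j}R_s\Pr(j\le\zeta\le s)=\sum_{k\ge j}\pi_kR_{\ge k}.$$

The second terms give at most $R_{\ge1}/L$, since $\sum_l\Pr(\gamma=l)\le1$. The third terms give at most $6R_{\ge1}/A$. ■

➢ ***Proof of Lemma 6***

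By continuity we may assume that $R$ is achievable. Take a sequence of length-$n$ codes with vanishing error probability and messages $M_m$. Define

$$v(\Omega)=\frac1n\,\mathbb E\big\|S^n-\mathbb E[S^n|M_{\mathbb M\setminus\Omega}]\big\|^2.$$

We first show, by Bergmans' argument [12], that

$$v(\Omega)\ge g(\Omega)-o(1).\tag{A5}$$

List $\Omega$ as in (10). Let $W_k$ denote all messages except $m_1,\dots,m_k$. With $Z^n$ standard Gaussian, put

$$e_k(\theta)=\frac1{2\pi e}\,2^{\frac2nh(S^n+\sqrt\theta Z^n|W_k)}.$$

Then $e_0(\theta)=\theta$. By the conditional entropy power inequality [15], $e_k(\theta)-\theta$ is nondecreasing in $\theta$. Fano's inequality for $m_k$ gives

$$e_k(\theta_{m_k})\ge4^{R_{m_k}-o(1)}\,e_{k-1}(\theta_{m_k}).$$

So the numbers $g_0=0$ and $g_k=e_k(\theta_{m_k})-\theta_{m_k}$ satisfy

$$g_k\ge4^{R_{m_k}-o(1)}(g_{k-1}+\theta_{m_k})-\theta_{m_k}.$$

Iterating gives $g_s\ge g(\Omega)-o(1)$. The Gaussian maximum entropy bound gives $g_s\le v(\Omega)$. This proves (A5).

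Now use the numbering by decreasing $c_m$, and define

$$\xi_{ik}=\mathbb E[X_i^n|M_k,\dots,M_N]-\mathbb E[X_i^n|M_{k+1},\dots,M_N].$$

These martingale differences are orthogonal for different $k$, so $\sum_k\mathbb E\|\xi_{ik}\|^2\le nP_i$. Since the messages are independent, $\xi_{ik}=0$ unless $i\in\Delta_k$.

Put $s_k=\frac1n\mathbb E\|\sum_i\xi_{ik}\|^2$. Orthogonality gives $v(\{1,\dots,k\})=s_1+\dots+s_k$. The Cauchy–Schwarz inequality gives $c_ks_k\le\frac1n\sum_i\lambda_i\mathbb E\|\xi_{ik}\|^2$. Therefore

$$\sum_k(c_k-c_{k+1})\,v(\{1,\dots,k\})=\sum_kc_ks_k\le\sum_i\lambda_iP_i.$$

Insert (A5) and let $n\to\infty$. ■
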